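# A Tight Approximation Threshold for Multiagent Planning with Independent Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized MDPs with independent transitions and observations are regarded as the manageable case of multiagent planning, especially when the interaction has low dimension. We determine how well their long-run average reward can be approximated. Consider two devices that share a collision channel, one of which has a single state. The interaction has dimension one, and a fair coin achieves throughput 1/2. We prove that distinguishing optimal throughput at least $1-\epsilon$ from at most $1/2+\epsilon$ is PSPACE-hard under reductions running in time $n^{O(\log\log n)}$. For general rewards the gap is $1-\epsilon$ versus $\epsilon$. Over a polynomial horizon, both gaps are NP-hard under the same reductions. We also show that the optimal average reward of every instance can be approximated in polynomial space, with no ergodicity assumption. With the accuracy as part of the input, the problem is PSPACE-complete under polynomial-time reductions.

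## 1. Introduction

We study near-optimal planning for two agents that interact only through a common reward. General decentralized planning is NEXP-complete over a finite horizon (Bernstein, Givan, Immerman, & Zilberstein, 2002). Its long-run average value cannot be approximated by any algorithm, even for one agent without observations (Madani, Hanks, & Condon, 2003). A standard remedy is to assume that each agent fully observes its own Markov decision process (MDP) and can neither influence nor observe the other. The finite-horizon problem is then NP-complete (Becker, Zilberstein, Lesser, & Goldman, 2004; Goldman & Zilberstein, 2004).

Petrik and Zilberstein (2009) express these problems as bilinear programs, and approximate them at a cost governed by the dimension of the interaction. They also treat the average-reward criterion, motivated by devices sharing a broadcast channel. That formulation, like the associated NP-completeness result (Petrik & Zilberstein, 2007), concerns stationary policies. It therefore leaves out the one resource that independent agents share, which is time. Agents that count steps can take turns. We ask whether the best achievable gain can be computed at all, and whether a low-dimensional interaction makes it easy to approximate.

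The gain can be computed to any precision in polynomial space. Low dimension, however, does not help. On the broadcast channel itself, any fixed improvement on the guarantee of a fair coin is PSPACE-hard under reductions running in time $n^{O(\log\log n)}$.

The strongest earlier lower bound we know of for constant additive error comes from one-step problems, which are known as free games. These require quasi-polynomial time under the exponential time hypothesis (ETH), but they can also be solved in quasi-polynomial time (Aaronson, Impagliazzo, & Moshkovitz, 2014; Golowich, 2026). The usual hardness proofs for two provers give them correlated questions, and independence forbids this. On the positive side, general results on nonexpansive dynamic programs give a limit value but no computable rate of convergence (Renault, 2011). Rates are known for other models under ergodicity or revelation assumptions (Chatterjee, Lurie, Saona, & Ziliotto, 2024; Asadi, Chatterjee, & Lurie, 2026).

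Our reduction lets time play the role of the missing common randomness. One agent broadcasts an encoded proof. The other earns reward only by reproducing the broadcast, and its small state space prevents it from doing so while holding a false claim. The construction uses the sumcheck protocol (Lund, Fortnow, Karloff, & Nisan, 1992) and the proof that IP = PSPACE (Shamir, 1992; Shen, 1992). Condon, Feigenbaum, Lund, and Shor (1997) used these tools to obtain PSPACE-hardness of approximation for games against nature, where all random moves are public. Other borrowed ideas are credited where they appear.

Section 2 defines the model and states the results. Section 3 gives the algorithm. Section 4 shows how to verify a circuit over the channel, which settles the finite-horizon case. Section 5 proves the long-run lower bounds, and Section 6 discusses what remains open.

## 2. Formulating Long-Run Coordination Problems

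We first describe the general model and then the special case used in the lower bounds.

### 2.1 Average-Reward DEC-MDPs

**Definition 1.** A *DEC-MDP* consists of two finite MDPs $(\mathcal S_i,\mathcal A_i,P_i,\alpha_i)$ that evolve independently, and a reward matrix $R:(\mathcal S_1\times\mathcal A_1)\times(\mathcal S_2\times\mathcal A_2)\to[0,1]$. Here $P_i$ is the transition function and $\alpha_i$ is the initial distribution. All data are explicit tables of rationals in binary. A *policy* maps an agent's own history to a distribution over its actions.

Let $x_t$ and $y_t$ be the state-action distributions of the agents at time $t$. Define

$$v_T=\max\frac1T\sum_{t<T}x_t^{\mathsf T}Ry_t,\qquad v^*=\sup\ \liminf_{T\to\infty}\frac1T\sum_{t<T}x_t^{\mathsf T}Ry_t,$$

where both optimizations are over pairs of policies. Fixing one policy leaves the other agent with an ordinary MDP with time-dependent rewards. Hence $v_T$ is attained by deterministic *Markov* policies, which depend only on the time and the local state.

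### 2.2 The Broadcast Channel

**Definition 2.** In a *channel problem*, agent 2 has one state and two actions: wait ($b=+1$) and transmit ($b=-1$). Each state-action pair of agent 1 has a *signal* $u$: transmit ($+1$), wait ($-1$), or decide by a fair coin ($0$). The reward is $(1+bu)/2$, the probability that exactly one agent transmits. We call $bu$ the *score*.

Agent 2 can secure gain 1/2 by tossing a coin. The bilinear program of Petrik and Zilberstein (2009) for a channel problem has dimension one, and two linear programs solve it. That program can miss much of the available reward.

**Example 3.** *Suppose agent 1 must transmit at even times and wait at odd times. Every stationary policy of agent 2 has gain 1/2, while alternating has gain 1.*

### 2.3 Main Results

**Theorem 4.** *Given a quantified Boolean formula $\Psi$ of length $n$ and $\epsilon\in(0,1/4)$, one can construct in time $((\log n)/\epsilon)^{O(\log(n/\epsilon))}$ a channel problem such that*

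$$\Psi\text{ true}\ \Rightarrow\ v^*\ge1-\epsilon,\qquad \Psi\text{ false}\ \Rightarrow\ v^*\le\tfrac12+\epsilon.$$

*Every stationary policy of agent 1 induces an aperiodic chain with one recurrent class. For general DEC-MDPs, still with a single state for agent 2, the bound $1/2+\epsilon$ can be replaced by $\epsilon$.*

**Theorem 5.** *The same two gaps can be produced for $v_T$, with $T$ in unary and within the same time bound, from an instance of SAT.*

**Theorem 6.** *In every DEC-MDP, $v_T\to v^*$. Given a DEC-MDP and rationals $\theta$ and $\epsilon>0$, distinguishing $v^*\ge\theta+\epsilon$ from $v^*\le\theta$ is PSPACE-complete under polynomial-time reductions. Membership holds with $\epsilon$ in binary. Hardness holds for channel problems with $1/\epsilon$ in unary.*

**Corollary 7.** *Fix $\epsilon\in(0,1/2)$ and consider channel problems of size $s$.*

1. *Unless $\mathrm{PSPACE}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$, no polynomial-time algorithm approximates $v^*$ within a factor $1/2+\epsilon$.*
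2. *Unless $\mathrm{PSPACE}\subseteq\mathrm{NTIME}(n^{O(\log\log n)})$, finite-state controllers of polynomial description length do not always achieve $(1/2+\epsilon)v^*$.*
3. *Under ETH, $v_T$ cannot be approximated within a factor $1/2+\epsilon$ in time $\exp(s^{o(1/\log\log s)})$, even for $T\le s$.*

*Proof.* Apply Theorems 4 and 5 with $\epsilon/4$, which gives $s=n^{O(\log\log n)}$. For the second part, a pair of controllers can be guessed and then evaluated as a finite Markov chain. □

## 3. Approximating the Optimal Gain

The algorithm rests on the observation that an agent can replay a good segment of a plan forever, on schedule, without help from its partner.

In this section, let $n$ bound the numbers of states and actions, and let $p$ be the least positive transition probability. Put

$$\kappa=(p/n)^{2n^3},\qquad \Pi=2n^3\,n!,\qquad D=\Pi/\kappa.$$

An *end component* is a set of states, with a nonempty set of actions at each, that is closed and strongly connected under those actions. The maximal end components are disjoint (de Alfaro, 1997). We call a state-action pair *internal* if it belongs to one, and *external* otherwise. The next lemma is proved in Appendix A.

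**Lemma 8.** *Under any policy, the expected number of external steps is at most $D$. Further, let $\pi$ be a Markov policy, let $t_0$ and $H>0$ be multiples of $\Pi$, and let $\delta$ be the probability that $\pi$ takes an external step during $[t_0,t_0+H)$. There is a policy with the following property for every $k\ge1$. On average over $0\le i<H$, its state-action distribution at time $kH+i$ is within total variation distance $\delta+3D^2/H$ of that of $\pi$ at time $t_0+i$.*

**Proposition 9.** *If $0<\epsilon<1$ and $T\ge8D^3/\epsilon^2$, then $|v_T-v^*|\le6\epsilon$.*

*Proof.* Choose a multiple $H$ of $\Pi$ in $[3D^2/\epsilon,\,4D^2/\epsilon]$, and take Markov policies attaining $v_T$. The horizon contains at least $D/\epsilon$ complete segments of length $H$. Their mean reward per step is at least $v_T-\epsilon$.

For each agent, the probabilities $\delta$ of these segments sum to at most $D$. Some segment therefore has average reward at least $v_T-3\epsilon+\delta_1+\delta_2$, where $\delta_i$ is its probability for agent $i$.

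Let both agents replay this segment using Lemma 8. The distance between product distributions is at most the sum of the distances between their factors. So every period after the first earns at least $v_T-5\epsilon$ per step. This gives $v^*\ge v_T-5\epsilon$. It also gives $v_{T'}\ge v_T-5\epsilon-2H/T'\ge v_T-6\epsilon$ for all $T,T'\ge8D^3/\epsilon^2$. Hence $v^*\le\liminf_T v_T\le v_{T'}+6\epsilon$. □

*Proof of convergence and membership in Theorem 6.* Convergence follows from Proposition 9, whose horizon $T$ has polynomially many bits. A nondeterministic machine guesses deterministic decision rules one step at a time. It stores a counter, the two current state distributions, and the accumulated reward.

Stochastic matrices do not expand $\ell_1$ distances, so rounding errors grow at most linearly in $T$. Polynomially many bits of precision therefore suffice. Savitch's theorem removes the nondeterminism. □

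## 4. Verifying a Circuit over the Channel

We now build a test lasting one *block* of steps. Agent 1 scores well only if the broadcast of agent 2 encodes an input on which a given circuit outputs 1.

Let $F$ be a field whose order $q$ is a power of two. Distinct multilinear polynomials in at most $d$ variables agree on at most a fraction $d/q$ of their domain.

### 4.1 Trees of Affine Functions

A *weight function* on a finite set $\Omega$ is a map $\omega:\Omega\times F\to[0,1]$ with $\sum_a\omega(\rho,a)^2\le1$ for every $\rho$. The *weight* of a word $g:\Omega\to F$ is $\mathbf E_\rho\,\omega(\rho,g(\rho))$, with $\rho$ uniform. We need the following form of the Johnson bound.

**Lemma 10.** *If $k$ words each have weight at least $\gamma$, and any two agree on at most a fraction $\gamma^2/2$ of $\Omega$, then $k\le2/\gamma^2$.*

*Proof.* Let $c(\rho,a)$ count the words equal to $a$ at $\rho$. By the Cauchy–Schwarz inequality,

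$$k^2\gamma^2\le\Big(\mathbf E_\rho\sum_a\omega(\rho,a)c(\rho,a)\Big)^2\le\mathbf E_\rho\sum_ac(\rho,a)^2\le k+k^2\gamma^2/2.\qquad\square$$

Consider the tree whose nodes at depth $i$ are the strings in $F^i$, for $0\le i\le d$.

**Definition 11.** For $z\in F^d$, a *$z$-labeling* assigns $\lambda(\rho)\in F$ to every node so that, for each $1\le i\le d$ and $\rho\in F^{i-1}$, the function $c\mapsto\lambda(\rho,c)$ is affine and $\lambda(\rho)=\lambda(\rho,z_i)$. Its *word* is its restriction to the leaves.

An agent can generate a labeling in depth-first order while remembering only $d$ affine functions. Gupta, Guruswami, and Singhal (2024) use a related traversal to decode tensor codes in a stream.

A multilinear $f$ gives the labeling $\lambda(\rho_1,\dots,\rho_i)=f(\rho_1,\dots,\rho_i,z_{i+1},\dots,z_d)$, with word $f$ and root label $f(z)$. There are many other labelings. The next proposition shows that they are of no use when $z$ is random.

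**Proposition 12.** *Let $0<\delta\le1$, $\gamma=\delta/(4d)$, and $q\ge16\gamma^{-11}$. Let $\omega$ be a weight function on $F^d$, and let $\Lambda$ be the set of multilinear polynomials of weight at least $\delta/2$. Then $|\Lambda|\le8/\delta^2$. Moreover, for all but a fraction $\delta$ of $z\in F^d$, every $z$-labeling whose word has weight at least $\delta$ has root label $f(z)$ for some $f\in\Lambda$.*

The proof treats one level of the tree at a time. Let $\Omega=F^{i-1}$ with $i\le d$. Let $E$ be a set of pairs $(\rho,\varphi)$, where $\rho\in\Omega$ and $\varphi:F\to F$ is affine. Call $c\in F$ *exceptional* for $E$ if there are a multilinear $g_c$ on $\Omega$ and a set $E_c\subseteq E$, containing at most one pair for each $\rho$, such that:

- $\varphi(c)=g_c(\rho)$ for every $(\rho,\varphi)\in E_c$;
- for every multilinear $f$ on $\Omega\times F$ with $f(\cdot,c)=g_c$, more than $\gamma|\Omega|$ pairs of $E_c$ have $\varphi\ne f(\rho,\cdot)$.

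The following lemma is a list version of the correlated agreement property used in proximity testing (Ben-Sasson, Carmon, Ishai, Kopparty, & Saraf, 2020; Arnon, Chiesa, Fenzi, & Yogev, 2025).

**Lemma 13.** *With the parameters of Proposition 12, if $|E|\le2|\Omega|/\gamma^2$, then at most $16\gamma^{-10}$ elements are exceptional.*

*Proof.* Suppose there are $k>16\gamma^{-10}$ exceptional elements, and put $\mu=\gamma^7/4$. Both $1/k$ and $d/q$ are at most $\gamma^{10}/16\le\mu/4$.

Every $E_c$ has more than $\gamma|\Omega|$ pairs. Draw exceptional elements $c_1,c_2,c_3$ independently and uniformly. By convexity,

$$\mathbf E\,|E_{c_1}\cap E_{c_2}\cap E_{c_3}|=\sum_{e\in E}\Pr[e\in E_{c_1}]^3\ge\frac{(\gamma|\Omega|)^3}{|E|^2}\ge\mu|\Omega|.$$

The intersection never exceeds $|\Omega|$. We can thus fix $c_1\ne c_2$ for which its mean over $c_3$ is at least $3\mu|\Omega|/4$. For at least $\mu k/2$ values of $c_3$, it then exceeds $\mu|\Omega|/4$.

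Let $f$ be the multilinear polynomial with $f(\cdot,c_1)=g_{c_1}$ and $f(\cdot,c_2)=g_{c_2}$. A pair in the intersection has $\varphi=f(\rho,\cdot)$, so $f(\rho,c_3)=g_{c_3}(\rho)$. For each of the values $c_3$ above, this holds on more than a fraction $d/q$ of $\Omega$. Hence $f(\cdot,c_3)=g_{c_3}$.

By definition, each such $c_3$ has more than $\gamma|\Omega|$ pairs with $\varphi\ne f(\rho,\cdot)$ and $\varphi(c_3)=f(\rho,c_3)$. Distinct affine functions agree at most once, so no pair is counted twice. Thus $(\mu k/2)\gamma|\Omega|\le|E|$. This gives $k\le16\gamma^{-10}$, a contradiction. □

*Proof of Proposition 12.* Lemma 10 bounds $|\Lambda|$. Put $\omega_d=\omega$ and, for $\rho\in F^{i-1}$,

$$\omega_{i-1}(\rho,a)=\max_{\varphi\text{ affine},\ \varphi(z_i)=a}\ \mathbf E_c\,\omega_i((\rho,c),\varphi(c)).\tag{1}$$

Then $\omega_i(\rho,a)$ is the largest weight of the word of a labeling of the subtree at $\rho$ with root label $a$. It depends on $z$ only through $z_{i+1},\dots,z_d$.

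Let $E^i$ contain all pairs $(\rho,\varphi)$ with $\mathbf E_c\,\omega_i((\rho,c),\varphi(c))\ge\gamma$. Two labelings with different affine functions at a node give different labels to all but at most one child. Different labels at an inner node force different affine functions there. By induction, their words agree on at most a fraction $d/q$ of the leaves below the node. Lemma 10 now gives at most $2/\gamma^2$ pairs in $E^i$ for each $\rho$.

Since $E^i$ does not depend on $z_i$, Lemma 13 shows that $z_i$ is exceptional for $E^i$ with probability at most $\gamma$. With probability at least $1-d\gamma\ge1-\delta$, no $z_i$ is exceptional. Fix such a $z$, and a label $a$ with $\omega_0(a)\ge\delta$.

Starting from the constant $f_0=a$, we construct multilinear $f_i$ on $F^i$ with $f_i(\cdot,z_i)=f_{i-1}$. For each $\rho\in F^{i-1}$, let $\varphi_\rho$ attain the maximum in (1) for the label $f_{i-1}(\rho)$. Since $z_i$ is not exceptional, we can choose $f_i$ so that $f_i(\rho,\cdot)=\varphi_\rho$ for all but $\gamma q^{i-1}$ of the nodes with $(\rho,\varphi_\rho)\in E^i$. At the nodes with $(\rho,\varphi_\rho)\notin E^i$, the maximum is below $\gamma$. Therefore

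$$\mathbf E_{\rho\in F^i}\,\omega_i(\rho,f_i(\rho))\ \ge\ \mathbf E_{\rho\in F^{i-1}}\,\omega_{i-1}(\rho,f_{i-1}(\rho))-2\gamma.$$

So $f_d$ has weight at least $\delta-2d\gamma=\delta/2$, and $f_d(z)=a$. □

### 4.2 The Block Test

We next reduce a claim about a circuit to a claim about one random evaluation of a multilinear polynomial. This step is standard (Babai, Fortnow, & Lund, 1991). Polynomial commitment schemes also combine it with repeated folding (Zeilberger, Chen, & Fisch, 2024).

We use the sumcheck protocol of Lund et al. (1992) in the following form. Let $G$ have $k$ variables and degree at most two in each. The protocol starts from a claimed value of $\sum_{x\in\{0,1\}^k}G(x)$. In each of $k$ rounds, the prover sends a quadratic polynomial and the verifier draws a public element of $F$. Without accessing $G$, the verifier either rejects or outputs a claimed value of $G$ at the point drawn. An honest prover turns a true claim into a true claim. Any prover turns a false claim into a true one with probability at most $2k/q$.

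**Proposition 14.** *Let $C$ be a circuit with $S$ wires and outputs $C_\sigma$, and let $0<\delta\le1/2$. In time $((\log S)/\delta)^{O(\log S)}$ one can construct a length $B$ and, for each $\sigma$, a $B$-step MDP with signals, such that:*

1. *For each input $h$ there is a sequence $b(h)\in\{\pm1\}^B$ such that, whenever $C_\sigma(h)=1$, some policy in MDP $\sigma$ has average score at least $1-\delta$ against $b(h)$.*
2. *For each $b\in\{\pm1\}^B$ there is a list of at most $8/\delta^2$ inputs such that, whenever $C_\sigma$ is 0 on the whole list, every policy in MDP $\sigma$ has expected average score at most $3\delta$ against $b$.*

*Proof.* Assume the gates are NAND gates. Let $d=\lceil\log_2(S+2)\rceil$, and take the least $q$ allowed by Proposition 12. Introduce a variable for each wire and one further variable $X_0$. Impose these equations over $F$:

- $X_0^2=1$;
- $X_k^2+X_kX_0=0$ for each input wire $k$;
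- $X_kX_{k'}+X_{k''}X_0=1$ for each gate with inputs $k,k'$ and output $k''$;
- $X_\sigma X_0=1$.

In characteristic two, the solutions are exactly the computations of $C$ with $C_\sigma=1$. Pad the system, index its variables and equations by $\{0,1\}^d$, and write it as $\sum_{k,k'}A(e,k,k')X_kX_{k'}=c(e)$. Extend $A$ and $c$ multilinearly. Let $\mathrm{eq}$ be the multilinear extension of the equality indicator.

**First phase.** Agent 1 is the prover in the following protocol about an unspecified multilinear $f$. Its actions are the messages, its random transitions are the coins, and its state is the transcript so far. All signals are 0.

1. Draw $e\in F^d$ and run sumcheck on $\sum_{k,k'}A(e,k,k')f(k)f(k')=c(e)$. This ends in a claim $A(e,z',z'')f(z')f(z'')=\beta$.
2. The prover states $a'$ and $a''$. Reject unless $A(e,z',z'')a'a''=\beta$.
3. Draw $\nu\in F$, put $W(k)=\mathrm{eq}(z',k)+\nu\,\mathrm{eq}(z'',k)$, and run sumcheck on $\sum_kW(k)f(k)=a'+\nu a''$. This ends in a claim $W(z)f(z)=\beta'$.
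4. The prover states $a$. Reject unless $W(z)a=\beta'$.

The phase takes $3d+3$ steps. Coins are drawn even after a rejection, so $z$ is uniform under every policy.

If the values of $f$ on $\{0,1\}^d$ solve the system, the honest prover ends with $a=f(z)$. For any other fixed $f$, each of the four random stages turns a false claim into a true one only with small probability, so

$$\Pr[\text{no rejection and }a=f(z)]\le\frac{d+4d+1+2d}{q}\le\frac{8d}{q}.\tag{2}$$

**Second phase.** The remaining $q^{d+1}$ steps are indexed by $(\rho,\tau)\in F^d\times F$ in lexicographic order. After a rejection, all signals are 0. Otherwise the state holds $z$, $a$, $(\rho,\tau)$, and affine functions $\varphi_1,\dots,\varphi_d$ with

$$\varphi_1(z_1)=a,\qquad \varphi_i(z_i)=\varphi_{i-1}(\rho_{i-1})\quad(i>1).$$

The agent chooses all these functions at the start. It chooses $\varphi_i$ again exactly when $(\rho_1,\dots,\rho_{i-1})$ changes. Illegal actions are replaced by a default legal one. The runs of this phase are precisely the $z$-labelings $\lambda$ with root label $a$, where $\lambda(\rho)=\varphi_d(\rho_d)$ at a leaf. The signal is $\chi(\tau\lambda(\rho))$, for a fixed nontrivial additive character $\chi:F\to\{\pm1\}$. The whole MDP has $q^{O(d)}$ states and actions.

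For part 1, let $f$ be the multilinear extension of the computation on $h$. Put $b(\rho,\tau)=\chi(\tau f(\rho))$, and let $b$ be arbitrary in the first phase. This sequence does not depend on $\sigma$. The honest agent scores 1 throughout the second phase, which is at least a fraction $1-\delta$ of the block.

For part 2, put $\omega(\rho,a)=|\mathbf E_\tau\,b(\rho,\tau)\chi(\tau a)|$. By Parseval's identity this is a weight function. The average score of a run is at most the weight of its word. Take $\Lambda$ from Proposition 12, and list the inputs whose computations appear as values of members of $\Lambda$.

If $C_\sigma$ is 0 on this list, no member of $\Lambda$ solves the system. A score of at least $\delta$ then requires either that $z$ is excluded by Proposition 12, or that the event in (2) occurs for some $f\in\Lambda$. The first has probability at most $\delta$. The second has probability at most $(8/\delta^2)(8d/q)\le\delta$. The expected score is thus at most $3\delta$. □

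*Remark 15.* For general DEC-MDPs, give agent 2 the action set $F$. Pay reward 1 when there is no rejection and its action at step $(\rho,\tau)$ equals $\lambda(\rho)$. Pay 0 otherwise, and let the score be the reward. Proposition 14 holds with the same proof, using $b(\rho,\tau)=f(\rho)$ and $\omega(\rho,a)=\Pr_\tau[b(\rho,\tau)=a]$.

*Proof of Theorem 5.* Apply Proposition 14 or Remark 15 to the circuit evaluating the formula, with $\delta=\epsilon/3$ and $T=B$. A randomized policy of agent 2 is a mixture of fixed sequences, so it does no better. □

## 5. Long-Run Lower Bound

To reach PSPACE, we make agent 2 broadcast transcripts of an interactive proof, with the coins of later rounds changing on faster time scales. Agent 1 is too small to store a transcript and can monitor only one round. We therefore need a proof system that remains sound when most rounds are corrupted.

Write $\Psi$ with $n$ quantified variables and a 3-CNF matrix of at most $n$ clauses. Let $\eta\le1/10$ be the reciprocal of an integer, and put

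$$m=n(n+1),\quad N=m/\eta,\quad \Delta=6nN,\quad L=N\big((m+1)(\Delta+1)+1\big).$$

Let $K$ be the field whose order $Q$ is the least power of two with $Q\ge4L/\eta^5$.

### 5.1 Robust Transcripts

A *transcript* $h\in K^L$ has $N$ rounds. Round $j$ consists of univariate polynomials $g_{j,0},\dots,g_{j,m}$ of degree at most $\Delta$, followed by a *coin* $r_j\in K$. The *prefix* $h_j$ is everything before $r_j$.

The next lemma is in the spirit of Condon et al. (1997). Every earlier claim is challenged again in every round, so a corrupted coin cannot erase a lie.

**Lemma 16.** *There are a notion of valid transcript, decidable in time polynomial in $n/\eta$, and sets $\mathrm{Bad}(h_j)\subseteq K$ of size at most $\Delta$, such that:*

1. *If $\Psi$ is true, every coin sequence has a valid transcript, chosen so that $h_j$ depends only on $r_1,\dots,r_{j-1}$.*
2. *If $\Psi$ is false, every valid transcript has $r_j\in\mathrm{Bad}(h_j)$ for all but at most $m$ indices $j$.*

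*Proof.* We use the arithmetization of Shen (1992). Let $f_0$ be the product of the clause polynomials. Process the quantifiers from the inside out, linearizing all $n$ variables before each one. This gives polynomials

$$f_i(x)=G_i\big(x,\ f_{i-1}(x^{i,0}),\ f_{i-1}(x^{i,1})\big),\qquad 1\le i\le m.$$

Here $x^{i,a}$ is $x$ with one specified coordinate $x_k$ set to $a$. The function $G_i(x,y,y')$ is $yy'$ for a universal quantifier, $y+y'-yy'$ for an existential one, and $(1-x_k)y+x_ky'$ for a linearization. Every $f_i$ has total degree at most $3n$, and $f_m$ is the constant truth value of $\Psi$.

Fix distinct elements $t_{l,a}\in K$ for $l\le N$ and $a\in\{0,1\}$. The coins determine curves $\Gamma_{j,i}:K\to K^n$. Put $\Gamma_{j,i}=0$ if $j=1$ or $i=m$. For $j<N$ and $i\ge1$, let $\Gamma_{j+1,i-1}$ be the curve of degree less than $2j$ with

$$\Gamma_{j+1,i-1}(t_{l,a})=\Gamma_{l,i}(r_j)^{i,a}\qquad(l\le j,\ a\in\{0,1\}).$$

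Call $g_{j,i}$ *correct* if it equals $f_i\circ\Gamma_{j,i}$. The latter has degree at most $\Delta$ and depends only on the coins before round $j$. A transcript is *valid* if $g_{1,m}=1$, every $g_{j,0}$ is correct, and

$$g_{l,i}(r_j)=G_i\big(\Gamma_{l,i}(r_j),\ g_{j+1,i-1}(t_{l,0}),\ g_{j+1,i-1}(t_{l,1})\big)\qquad(l\le j<N,\ i\ge1).\tag{3}$$

For part 1, use the correct polynomials throughout.

For part 2, choose in $h_j$ the first incorrect $g_{l,i}$ of least level $i$. Let $\mathrm{Bad}(h_j)$ be the set where it agrees with the correct polynomial, or the empty set if all are correct. In a valid transcript for a false formula, the least incorrect level starts at most at $m$, never increases, and never reaches 0. By (3), it decreases whenever $j<N$ and $r_j\notin\mathrm{Bad}(h_j)$. This happens at most $m-1$ times, and $j=N$ adds at most one more index. □

### 5.2 Monitoring One Round

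For $\xi\in K$, let $h_j[\xi]$ be the value at $\xi$ of the polynomial with coefficient list $h_j$. Identify $K$ with the integers modulo $Q$ by any bijection. Define time scales

$$\ell_N=1/\eta,\qquad \ell_{j-1}=Q\ell_j/\eta^2.$$

**Definition 17.** A *register* $\sigma$ consists of an index $j\le N$, elements $\xi,w,r\in K$, and a flag that is *fresh* or *stale*. Initially $j$ and $\xi$ are uniform and independent, $w=r=0$, and the flag is fresh. At each update, the agent proposes a value $w'$ and may request an advance. Three independent trials follow, in order:

1. With probability $\eta/(Q\ell_j)$, $w$ is overwritten by $w'$.
2. With probability $\eta/\ell_j$, the flag *expires* and becomes stale.
3. With probability $1/(\eta\ell_j)$, a requested advance is granted. Then $r$ increases by one and the flag becomes fresh.

The register *matches* $h$ if it is fresh, $w=h_j[\xi]$, and $r=r_j$.

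The first rule commits the agent to a prefix for a long time. The other two force a fresh register to visit many coin values during that time. Let $\sigma_t$ be the register after $t$ updates.

**Lemma 18.** *The following hold, with $t$ uniform in $[0,T)$ and $T$ any multiple of $\ell_0$.*

1. *If $\Psi$ is true, there are a sequence of valid transcripts $h^t$ of period $\ell_0$ and a policy, both independent of $T$, such that $\sigma_t$ matches $h^t$ with probability at least $1-3\eta$.*
2. *If $\Psi$ is false, then for every policy and all fixed lists $\Lambda_t$ of at most $M$ valid transcripts, $\sigma_t$ matches a member of $\Lambda_t$ with probability at most $(2M+2)\eta$.*

*Proof.* For part 1, let $h^t$ be the transcript from Lemma 16 with coins $r_j=\lfloor t/\ell_j\rfloor\bmod Q$. The agent proposes $h^t_j[\xi]$. It requests an advance whenever fewer than $\lfloor t/\ell_j\rfloor$ have been granted. A match can fail in three ways, each with probability at most $\eta$.

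- *The value $w$ is wrong.* The prefix $h_j^t$ is constant on consecutive intervals of length $\ell_{j-1}$. In each, $w$ is wrong for an expected time of at most $Q\ell_j/\eta=\eta\ell_{j-1}$.
- *The agent is behind on advances.* At most $T/\ell_j$ advances are granted, so the expected number of requests is at most $\eta T$.
- *The agent is not behind, but the flag is stale.* The flag was fresh at some time since $\ell_j\lfloor t/\ell_j\rfloor$, so it expired within the last $\ell_j$ updates.

For part 2, condition on $j$ and split time into windows of length $Q\ell_j$, which divides $\ell_0$. Fix a window, and let $w_0$ be the value of $w$ at its start. Call a prefix $h_j$ *popular* if $\Pr[w_0=h_j[\xi]]\ge\eta$.

The words $\xi\mapsto h_j[\xi]$ of distinct prefixes agree on at most a fraction $L/Q\le\eta^2/2$ of $K$. Lemma 10, with $\omega(\xi,a)=\Pr[w_0=a\mid\xi]$, gives at most $2/\eta^2$ popular prefixes. Let $U$ be the union of their bad sets, so $|U|\le2\Delta/\eta^2$.

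A match at a time $t$ in the window implies one of four events.

(i) *The value $w$ was overwritten during the window.* This has probability at most $\eta$.

(ii) *We have $w_0=h_j[\xi]$ for some $h\in\Lambda_t$ whose prefix is not popular.* This has probability at most $M\eta$.

(iii) *Some $h\in\Lambda_t$ has $r_j\notin\mathrm{Bad}(h_j)$.* For each $t$, Lemma 16 allows this for at most $Mm$ indices $j$. Averaged over $j$, it has probability at most $M\eta$.

(iv) *The register is fresh and $r\in U$.* Let $Y$ count such times in the window, and let $V$ count the advances. Then $\mathbf EV\le Q/\eta$. Since $r$ moves cyclically, it makes at most $|U|(1+V/Q)$ separate stays in $U$. In each stay a fresh flag expires at most once. Hence

$$\frac{\eta}{\ell_j}\,\mathbf EY\le|U|\Big(1+\frac1\eta\Big),\qquad\text{and so}\qquad\frac{\mathbf EY}{Q\ell_j}\le\frac{4\Delta}{\eta^4Q}\le\eta.$$

Adding the four bounds proves the claim. □

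### 5.3 The Reductions

Let $C$ be the circuit that takes a transcript $h$ and has one output for each register $\sigma$. The output is 1 exactly when $h$ is valid and $\sigma$ matches $h$. There are $2NQ^3$ registers, so the size $S$ of $C$ is polynomial in $n/\eta$.

*Proof of Theorem 4.* Put $\delta=\epsilon/6$, $M=\lceil8/\delta^2\rceil$, and $1/\eta=\lceil(2M+2)/\delta\rceil$. Agent 1 carries a register and runs blocks forever. In block $t$ it runs MDP $\sigma_t$ of Proposition 14. The last action of the block also specifies the register update. Put $Z=B\ell_0$, and first consider horizons that are multiples of $Z$.

If $\Psi$ is true, agent 2 plays $b(h^t)$ in block $t$. This sequence has period $Z$. By Proposition 14 and Lemma 18, the expected average score is at least $(1-3\eta)(1-\delta)-3\eta\ge1-3\delta$.

If $\Psi$ is false, fix any action sequence of agent 2. Let $\Lambda_t$ consist of the valid transcripts in the list that Proposition 14 assigns to block $t$. When $\sigma_t$ matches none of them, the conditional expected average score of the block is at most $3\delta$. By Lemma 18, the overall average is at most $3\delta+(2M+2)\eta\le4\delta$.

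For an arbitrary horizon $T$, the expected total score is therefore

$$\text{at least }(1-3\delta)T-2Z\ \text{ if }\Psi\text{ is true},\qquad\text{at most }4\delta T+Z\ \text{ if }\Psi\text{ is false}.\tag{4}$$

It remains to make the chains aperiodic with one recurrent class. Add an initial *idle* state with score 0, where the agent may wait or start the process above. At every step, including idle ones, reset the agent to this state independently with probability $\delta/Z$.

Condition on the reset times. They divide $T$ steps into stretches, whose expected number is at most $1+\delta T/Z$. If $\Psi$ is false, apply (4) within each stretch, conditional on the time at which the agent starts. The long-run score is at most $5\delta$ for every sequence of agent 2, and the finite-horizon bound is uniform, so it also holds for mixtures. If $\Psi$ is true, agent 1 waits so as to start at the next multiple of $Z$. This loses at most another $Z$ per stretch, and the long-run score is at least $1-6\delta$.

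The reward is $(1+\text{score})/2$, which gives the stated gap. Remark 15 gives the gap for general DEC-MDPs. The numbers $\ell_j$ and $Z$ occur only in transition probabilities, and have polynomially many bits in $n/\epsilon$. The running time follows from Proposition 14. □

*Proof of hardness in Theorem 6.* Take $\eta=1/10$ and replace the block test by a simpler one. Encode the gates of $C$ as clauses over its $S$ wires, and add the clause $C_{\sigma_t}=1$. Let $J$ be the total number of clauses.

In the first two steps of a block, a uniform clause is drawn and agent 1 selects one of its literals. Then there is one step for each wire. The signal is the sign of the selected literal at that literal's wire, and 0 at all other steps. The actions of agent 2 form an assignment to the wires. The total score of the block is $+1$ if the literal is true and $-1$ otherwise.

If $\Psi$ is true, agent 2 plays the computation on $h^t$. Only the added clause can fail, so the mean score per block is at least $1-6\eta/J=1-0.6/J$.

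If $\Psi$ is false, let $\Lambda_t$ contain the input part of the assignment if it is valid, and be empty otherwise. Some clause fails unless $\sigma_t$ matches a member of $\Lambda_t$. By Lemma 18 with $M=1$, the mean score per block is at most $1-2(1-4\eta)/J=1-1.2/J$.

The gains in the two cases differ by at least $0.3/(J(S+2))$, and the construction takes polynomial time. □

## 6. Conclusion and Further Work

Independence and local observability make the optimal long-run reward approximable, at a cost that is exactly PSPACE. They do not yield an efficient guarantee beyond the trivial one, even when the interaction has dimension one and one agent has a single state. This is consistent with the bounds of Petrik and Zilberstein (2009). Once policies depend on time, each step contributes its own dimension to the bilinear program, and our results show that these dimensions cannot in general be compressed efficiently.

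Two limitations suggest further work. First, the reductions for a constant gap are slightly superpolynomial. Agent 1 stores $O(\log n)$ field elements of $O(\log\log n)$ bits each. We do not know whether this overhead can be removed, or whether finite-horizon problems can instead be approximated in time $\exp(s^{o(1)})$. Second, the PSPACE-hard instances use exponentially small transition probabilities, although the finite-horizon instances do not. It would be useful to know the exact tradeoff between mixing time, interaction dimension, and the cost of approximation.

## Appendix A. Proofs

**Proof of Lemma 8.** We establish two facts and then construct the policy.

*External steps are few.* Contract each maximal end component to a node, and let every other state be its own node. Every nonempty set of nodes contains a node all of whose external actions can leave the set. Otherwise, choose at each node an external action that stays in the set. A bottom strongly connected component of the resulting graph, together with the internal actions, would be an end component containing an external pair.

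Remove such nodes one at a time, and rank them in order of removal. Every external step lowers the rank with probability at least $p$, and internal steps preserve it. From any history, with probability at least $p^n$, fewer than $n$ further external steps occur. Their expected number is thus at most $np^{-n}\le D$.

*Agents can arrive on schedule.* An agent *wanders* when it chooses internal actions uniformly. On a maximal end component this is an irreducible chain of some period $k\le n$, with cyclic classes $c(s)\in\mathbb Z_k$. Call $(s,t)$ and $(s',t')$ *aligned* if $s$ and $s'$ lie in the same component and $c(s)-t\equiv c(s')-t'\pmod k$. Internal steps preserve alignment, and the times matter only modulo $\Pi$.

Aligned pairs with $t'-t=2n^3$ are joined by a walk of that length. This follows by applying Wielandt's bound to the $k$-step chain on one class: a primitive matrix of order at most $n$ has all powers from $n^2$ on positive. For aligned pairs with $t'-t\ge\Pi$, condition on the position at time $t'-2n^3$. It follows that an agent wandering from $(s,t)$ is at $s'$ at time $t'$ with probability at least $\kappa$.

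*First stage.* The agent privately simulates a virtual run of $\pi$ up to time $t_0$, starting from its real initial state. It samples internal transitions itself, which takes no real time. Suppose the virtual run chooses an external action at state $s$ and time $t$. The agent wanders, if necessary, until it is at $s$ at a time congruent to $t$ modulo $\Pi$. It then executes the action and passes the outcome to the virtual run.

The virtual run has the law of $\pi$. Each external step costs expected real time at most $\Pi+\Pi/\kappa\le2D$, so the stage takes expected time at most $2D^2$. Let $s_0$ be the virtual state at time $t_0$. If $s_0$ lies in an end component, the agent is now aligned with $(s_0,t_0)$, and it wanders until the next multiple of $H$. Otherwise it acts arbitrarily from then on.

*Second stage.* At each time $kH$, the agent starts a new virtual run from $(s_0,t_0)$. This run follows $\pi$, with external actions replaced by internal ones. The agent wanders independently and compares its state with the virtual state every $\Pi$ steps. Once they coincide, it executes the virtual run's actions for the rest of the period and supplies their outcomes. All these steps are internal, so the agent remains aligned. The probability of no meeting by offset $i$ is at most $(1-\kappa)^{\lfloor i/\Pi\rfloor}$, whose average over the period is at most $D/H$.

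For the analysis, define the virtual run of period $k$ even when the first stage is unfinished at time $kH$. By Markov's inequality, that event has probability at most $2D^2/H$ for $k\ge1$. The virtual run can be coupled to agree with $\pi$ on $[t_0,t_0+H)$ except with probability $\delta$. This includes the case that $s_0$ lies in no end component. The three errors sum to at most $\delta+3D^2/H$. □
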